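# Optimal Transport of Nonlinear Systems over Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Brenier–McCann theorem for nonlinear control-affine systems whose initial and target measures lie on a manifold of equilibria. Such measures are singular in the state space, and the Kantorovich potential determines only part of the initial costate. We assume controllability and detectability transverse to the equilibria, and a step-two bracket condition along them. The Monge problem then has a unique solution at every horizon beyond a threshold, which depends on the measures only through a compact set containing their supports. No symmetry or convexity in the state is needed, and nonholonomic systems are allowed. As the horizon grows, the maps converge to the optimal map of an explicit sub-Riemannian distance. Counterexamples show that the long horizon, detectability and the step-two condition cannot be dropped. In particular, a quadratic perturbation of the double integrator can have no optimal map at any horizon.

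**Keywords:** Optimal Transport; Nonlinear Control Systems; Equilibrium Measures; Twist Condition.

## 1. Introduction

Optimal transport asks for the cheapest way to move one distribution of mass to another [23]. When the mass is a population of controlled agents, the cost between two states is the value of an optimal control problem. A basic question is whether the optimal transfer assigns a single destination to each initial state. The theorems of Brenier [5] and McCann [17] answer it for squared distances. They have been extended to Tonelli Lagrangians [4], linear quadratic problems [6, 16, 19] and nonholonomic systems [2, 14]. Dynamical formulations for nonlinear systems are studied in [9, 11].

These constructions of maps differentiate a potential in every direction of the state space. They do not apply to agents that start at rest, whose distribution lies on a lower-dimensional set. Elamvazhuthi and Jacobs [10] introduced the transport problem for such *equilibrium measures*. They solved it for linear systems with convex running costs that are invariant along the equilibria, by showing that the cost is a strictly convex function of the displacement. They proposed the nonlinear case as a further direction.

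In the nonlinear case that argument is unavailable, and there is a real obstruction. A potential on the equilibrium manifold $E$ determines only the tangential part of the initial costate. Optimal trajectories with different normal parts could leave the same point and return to $E$ at different places. This is a failure of the *twist condition*. Gangbo and McCann [15] showed that it makes mass split even for the Euclidean cost between measures on hypersurfaces.

Our main result is that the obstruction disappears at all sufficiently long finite horizons. The optimal plan is then unique, is given by a map, and is realized by a state feedback. The hypotheses involve the system only along $E$. They allow an uncontrollable linearization, as for wheeled vehicles, and they do not exclude abnormal minimizers. When $E$ is the whole state space, the result reduces to McCann's theorem and to the theorem of Agrachev and Lee [2] for two-generating distributions. As the horizon grows, the maps converge to the solution of a transport problem on $E$ alone, whose metric is found by linear algebra. In this sense the dimension reduction of [10] survives.

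We also show why restrictions are needed. Optimal maps can fail to exist for a point mass with saturating friction at an intermediate horizon. They can fail at every horizon for an undamped quadratic perturbation of the double integrator. If brackets of length three are needed, uniqueness can fail at every horizon.

The proof has two main steps. First, a second variation along slow loops shows that the relevant costates are small. This is a long-time counterpart of the Goh condition used in [2]. Second, small extremals that return to $E$ are determined by their tangential initial data. This uses hyperbolicity of the Pontryagin system, as in turnpike theory [21, 22] and geometric singular perturbation theory [13]. See [12] for turnpikes on manifolds. The limiting cost, a squared length divided by the horizon, is familiar from finite-time thermodynamics [20], and we approach it by quasi-static steering in the spirit of [8]. Convergence of costs does not give a map at any finite horizon, and that is the main contribution here.

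Section 2 sets up the problem and the assumptions. Section 3 proves the main result, Theorem 3.9. Section 4 gives applications and the three counterexamples.

## 2. Background and Motivation

Let $M$ be a smooth manifold of dimension $d$. Norms and $\operatorname{dist}$ refer to a fixed complete Riemannian metric, and a star denotes an adjoint. Given smooth vector fields $f,g_1,\dots,g_m$, consider
$$\dot\gamma=F(\gamma,u):=f(\gamma)+g(\gamma)u,\qquad g(x)u=\sum_i u_ig_i(x). \tag{1}$$
Let $V\ge0$ be smooth and put $L(x,u)=\frac12|u|^2+V(x)$. The cost of a trajectory with control $u\in L^2(0,T;\mathbb R^m)$ is $J=\int_0^TL(\gamma,u)\,dt$, and
$$c_T(x,y)=\inf\{J:\ \gamma(0)=x,\ \gamma(T)=y\}. \tag{2}$$
A state-dependent positive definite weight on the control, or a state-dependent trim input, can be absorbed by a feedback transformation.

Let $E\subset M$ be a connected, properly embedded submanifold without boundary on which $f=0$ and $V=0$. An **equilibrium measure** is a compactly supported probability measure on $E$. Absolute continuity always refers to the volume of $E$. For equilibrium measures $\mu,\nu$, the Monge problem is
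$$\inf\Big\{\int_E c_T(x,S(x))\,d\mu(x):\ S_\#\mu=\nu\Big\}. \tag{3}$$
Its relaxation minimizes the integral of $c_T$ over *plans*, that is, measures on $E\times E$ with marginals $\mu$ and $\nu$.

A motivating example is the **unicycle with inertia**,
$$\dot q_1=v\cos\theta,\quad \dot q_2=v\sin\theta,\quad \dot\theta=\omega,\quad m_1\dot v=-v+u_1,\quad m_2\dot\omega=-\omega+u_2, \tag{4}$$
with $m_1,m_2>0$ and $V=0$. Parked vehicles form the three-dimensional manifold $E=\{v=\omega=0\}$ in a five-dimensional state space, and the linearization there is not controllable. **We seek conditions, covering such systems, under which (3) has a unique solution.**

For $a\in E$ let $A=Df(a)$, $B=g(a)$ and $Q=D^2V(a)\ge0$. We identify symmetric forms with maps into the dual space. Both $A$ and $Q$ vanish on $T_aE$. Hence $A,B,Q$ induce $\bar A,\bar B,\bar Q$ on the normal space $N_a=T_aM/T_aE$.

**Assumption 2.1.** For every $a\in E$:

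1. The pair $(\bar A,\bar B)$ is controllable.
2. The pair $(\bar Q,\bar A)$ is detectable: every complex eigenvector of $\bar A$ in $\ker\bar Q$ has an eigenvalue with negative real part.

By linear quadratic theory [24, Chapter 13], the matrix
$$\mathcal H_a=\begin{pmatrix}\bar A&\bar B\bar B^*\\ \bar Q&-\bar A^*\end{pmatrix}$$
then has no eigenvalue on the imaginary axis. Moreover, the equation
$$\bar A^*P+P\bar A-P\bar B\bar B^*P+\bar Q=0 \tag{5}$$
has a unique symmetric solution for which $\bar A-\bar B\bar B^*P$ is Hurwitz. The graph of $-P$ is the stable subspace of $\mathcal H_a$, so $P$ is smooth in $a$.

Regard $P$ as a form on $T_aM$ and put $A_P=A-BB^*P$. This map vanishes on $T_aE$ and is invertible on $N_a$. Therefore $T_aM=T_aE\oplus\operatorname{Im}A_P$. Let $\Pi$ be the projection onto the first summand. The vector fields
$$X_i=\Pi g_i,\qquad i=1,\dots,m,$$
define a driftless **reduced system** $\dot y=X(y)w=\sum_i w_iX_i(y)$ on $E$. Its distance is given by
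$$d_E(x,x')^2=\inf\Big\{\int_0^1|w|^2ds:\ \dot y=X(y)w,\ y(0)=x,\ y(1)=x'\Big\}.$$

**Assumption 2.2.** The vectors $X_i(a)$ and $[X_i,X_j](a)$ span $T_aE$ for every $a\in E$, and $d_E$ is complete.

Detectability says that a small transverse motion is either penalized or damped. The spanning condition holds whenever $(A,B)$ is controllable, by Lemma 3.2 below. Completeness is automatic for compact $E$.

Under Assumption 2.2, $d_E$ induces the topology of $E$, and any two points are joined by a minimizer with $|w|$ constant [1, Chapter 3]. For compact $K\subset E$, the sets
$$K^R=\{y\in E:\ d_E(y,K)\le R\}$$
are compact.

## 3. Analysis

Assumptions 2.1 and 2.2 are in force throughout this section. We begin with the classical results that we use. A covector $\eta$ is a *subgradient* of $\chi$ at $x$ if, in a chart, $\chi(x')\ge\chi(x)+\eta\cdot(x'-x)+o(|x'-x|)$. Subgradients of $c_T$ are always taken along $E$.

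**Theorem 3.1.**

1. [23, Theorem 5.10], [18]. Let $K$ be a compact metric space, $c$ a continuous cost on $K\times K$, and $\mu,\nu$ probability measures on $K$. Optimal plans exist. There are continuous $\phi,\psi$ with $\phi(x)+\psi(y)\le c(x,y)$, with equality almost everywhere for every optimal plan. If $\mu$ has no atoms, the infimum over maps equals the minimum over plans.
2. [7, Chapter 1, Theorem 7.3]. A real-valued lower semicontinuous function on an open Euclidean ball is $\delta$-Lipschitz if all its subgradients have norm at most $\delta$.

We also use two standard properties of control-affine systems [1, Chapter 8]. The endpoint and the cost are smooth functions of the initial state and of $u\in L^2$. On a fixed time interval, a sequence of trajectories with bounded cost in a compact set has a subsequence converging uniformly to a trajectory, and the cost is lower semicontinuous along it.

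The first lemma describes the reduced system without the Riccati equation. Let $\mathcal C_a\subset T_aM$ be the controllable subspace of $(A,B)$.

**Lemma 3.2.** *We have $\mathcal C_a+T_aE=T_aM$ and $\mathcal C_a=\operatorname{Im}A+\operatorname{Im}B$. There are $\xi_i(a)\in\mathcal C_a$ and $v_i(a)\in\mathbb R^m$, smooth in $a$, with $X_i=A\xi_i+Bv_i$. For $e\in T_aE$,*
$$\min\{|w|^2:X(a)w=e\}=\min\{Q(\xi,\xi)+|v|^2:A\xi+Bv=e\}, \tag{6}$$
*where $\min\emptyset=\infty$. In particular, the $X_i(a)$ span $T_aE\cap\mathcal C_a$.*

**Proof.** The first identity is Assumption 2.1(1). Applying $A$ to it gives $\operatorname{Im}A\subset\mathcal C_a$, and the second identity follows.

Let $\xi_i\in\operatorname{Im}A_P\subset\mathcal C_a$ solve $A_P\xi_i=X_i-g_i$. Put $v_i=e_i-B^*P\xi_i$, where $e_i$ is the $i$th basis vector of $\mathbb R^m$. Then $A\xi_i+Bv_i=X_i$.

For any $(\xi,v)$, put $w=v+B^*P\xi$. Equation (5) gives
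$$Q(\xi,\xi)+|v|^2+2P(\xi,A\xi+Bv)=|w|^2.$$
If $A\xi+Bv=e\in T_aE$, the term with $P$ vanishes and $e=\Pi(A_P\xi+Bw)=Xw$. Every $w$ arises in this way, from $(\xi,v)=\sum_i w_i(\xi_i,v_i)$. This proves (6). $\square$

Next we compare (1) with the reduced system. Identify a neighborhood of $E$ with a neighborhood of the zero section of the bundle $\operatorname{Im}A_P\cong N$, using the exponential map. At the point $(a,z)$ put
$$\pi=a,\qquad \rho=|z|,\qquad W=\tfrac12P_a(z,z).$$
Then $d\pi=\Pi$ along $E$. Along a trajectory in this neighborhood define $w=u+g^*dW$, so that $w-u=O(\rho)$.

**Lemma 3.3.** *For compact $K\subset E$ there are $r,C>0$ with the following property. If a trajectory starts on $E$ and stays in the tube $\{\pi\in K,\ \rho\le r\}$ during $[0,\tau]$, then on that interval*
$$\sup\rho^2+\int_0^\tau\rho^2\,dt\le C\int_0^\tau L\,dt,\qquad \sup\rho\le C\|w\|_\infty, \tag{7}$$
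$$\Big|\frac{d}{dt}\pi(\gamma)-X(\pi(\gamma))w\Big|\le C\rho(\rho+|w|),\qquad \Big|L+\frac{d}{dt}W(\gamma)-\tfrac12|w|^2\Big|\le C\rho^3. \tag{8}$$

**Proof.** By detectability, $\bar A-\Theta\bar Q^{1/2}$ is Hurwitz for some $\Theta$. A Lyapunov form $G>0$ for this matrix satisfies
$$2G(z,\bar Az)\le-\tfrac12|z|^2+C\bar Q(z,z).$$
After scaling $G$, we have $2G(z,\bar Az)<\bar Q(z,z)$ for $z\ne0$. This condition is open and convex, so a partition of unity gives such a $G$ smooth in $a$.

Put $Z=\frac12G(z,z)$. Since $dZ$ and $f$ vanish on $E$,
$$\dot Z=G(z,\bar Az)+O(\rho^3+\rho|u|).$$
Also $V=\frac12\bar Q(z,z)+O(\rho^3)$. For small $r$ we obtain $\dot Z\le V-\alpha\rho^2+C|u|^2$ with $\alpha>0$. Integration gives the first estimate in (7).

Write the system as $\dot\gamma=\tilde f+gw$, where $\tilde f=f-gg^*dW$. The field $\tilde f$ vanishes on $E$ and has derivative $A_P$ there. A Lyapunov form for $\bar A-\bar B\bar B^*P$ gives a function $Z_1$, comparable to $\rho^2$, with $\dot Z_1\le-\alpha\rho^2+C\rho|w|$. This proves the second estimate in (7).

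Since $\Pi A_P=0$, we have $d\pi(\tilde f)=O(\rho^2)$. Also $d\pi(g_i)=X_i\circ\pi+O(\rho)$. This proves the first estimate in (8). Finally,
$$L+\frac{d}{dt}W-\tfrac12|w|^2=V+dW\cdot f-\tfrac12|g^*dW|^2.$$
The right side and its differential vanish on $E$. Its Hessian vanishes there by (5). $\square$

The next two lemmas bound the cost from below and, up to a small endpoint error, from above.

**Lemma 3.4.** *Let $K\subset E$ be compact and $T_n\to\infty$. Let $\gamma_n$ be trajectories on $[0,T_n]$ that start in $K$ and have costs $J_n\le R^2/(2T_n)$. Then*
$$\sup_t\operatorname{dist}(\gamma_n(t),K^{R+1})\to0.$$
*If their endpoints converge to $x$ and $x'$, then $\liminf T_nJ_n\ge\frac12d_E(x,x')^2$.*

**Proof.** It suffices to prove both claims along a subsequence of any given subsequence. We may thus assume that $T_nJ_n$ converges.

Let $\tau_n\le T_n$ be the largest time up to which $\gamma_n$ stays in the tube over $K^{R+1}$. By (7), on $[0,\tau_n]$,
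$$\sup\rho^2+\int\rho^2\,dt+\int|w_n|^2dt=O(1/T_n). \tag{9}$$
For large $n$, therefore, $\tau_n<T_n$ implies $d_E(\pi(\gamma_n(\tau_n)),K)=R+1$.

For $s\le s_n:=\tau_n/T_n$ put $y_n(s)=\pi(\gamma_n(T_ns))$ and $\bar w_n(s)=T_nw_n(T_ns)$. Extend $y_n$ by a constant and $\bar w_n$ by zero to $[0,1]$. By (8) and (9), $\bar w_n$ is bounded in $L^2$ and $\dot y_n-X(y_n)\bar w_n\to0$ in $L^1$. Along a subsequence, $s_n\to s_*$, $\bar w_n\rightharpoonup\bar w$ and $y_n\to y$ uniformly. The limit satisfies $\dot y=X(y)\bar w$, with $\bar w=0$ after $s_*$.

For $s\le s_n$, (8) and (9) give
$$\tfrac12\int_0^s|\bar w_n|^2\le T_nJ_n+T_nW(\gamma_n(T_ns))+O(T_n^{-1/2}).$$
The term with $W$ has norm $O(1/T_n)$ in $L^1(0,s_n)$. Along a further subsequence it tends to zero for almost every $s<s_*$. Hence
$$\tfrac12d_E(y(0),y(1))^2\le\tfrac12\int_0^1|\bar w|^2\le\lim T_nJ_n\le\tfrac12R^2.$$
This forces $\tau_n=T_n$ for large $n$, and both claims follow. $\square$

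**Lemma 3.5.** *For compact $K\subset E$ there is $C$ such that, for all large $T$ and all $x,y\in K$, some $y'\in E$ satisfies*
$$\operatorname{dist}(y,y')\le\frac CT,\qquad c_T(x,y')\le\frac{d_E(x,y)^2}{2T}+\frac C{T^2}.$$

**Proof.** Let $\bar w$ steer the reduced system from $x$ to $y$ in unit time with $|\bar w|=d_E(x,y)$. Put $T'=T-1$. Starting from $x$, apply the feedback $u=w-g^*dW$ with $w(t)=\bar w(t/T')/T'$.

Work in the tube over $K^{R+1}$, where $R$ is the $d_E$-diameter of $K$. While the trajectory stays there, (7) gives $\rho=O(1/T)$. By (8), the curve $s\mapsto\pi(\gamma(T's))$ solves the reduced equation with an error $O(1/T)$. Gronwall's inequality keeps it within $O(1/T)$ of the reduced trajectory. So $\gamma$ stays in the tube, and $\operatorname{dist}(\gamma(T'),y)=O(1/T)$. By (8), the cost up to time $T'$ is $d_E(x,y)^2/(2T')+O(T^{-2})$.

At an equilibrium $a$ and the zero control, the derivative of the time-one endpoint with respect to the control has image $\mathcal C_a$. This image is transverse to $E$. The implicit function theorem therefore gives a control of $L^2$ norm $O(1/T)$ that steers $\gamma(T')$ to some $y'\in E$ in unit time. This last arc stays within $O(1/T)$ of $y$ and costs $O(T^{-2})$. The constants are uniform by compactness. $\square$

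We now turn to the two main steps. An *extremal* is a solution $(\gamma,p)$ of the Hamiltonian system on $T^*M$ with Hamiltonian
$$H(x,p)=p\cdot f(x)+\tfrac12|g(x)^*p|^2-V(x).$$
Its control is $u=g^*p$. When $(A,B)$ is not controllable, a small control does not force a small costate. The next proposition obtains the bound from second-order optimality.

**Proposition 3.6.** *For compact $K\subset E$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $(\gamma,u)$ be optimal from $x\in E$ to $y\in E$, with*
$$T\ge1/\varepsilon,\qquad J\le\varepsilon,\qquad \sup_t\operatorname{dist}(\gamma(t),K)\le\varepsilon.$$
*If $\eta$ is a subgradient of $c_T(\cdot,y)$ at $x$, then $(\gamma,u)$ lifts to an extremal with*
$$p(0)|_{T_xE}=-\eta,\qquad \sup_t|p(t)|\le\delta.$$
*The same holds for a subgradient $\eta$ of $c_T(x,\cdot)$ at $y$, with the boundary condition $p(T)|_{T_yE}=\eta$.*

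**Proof.** We use only Assumption 2.1(1), the representation $X_i=A\xi_i+Bv_i$ with $\xi_i\in\mathcal C_a$, and the spanning condition. These persist when $F$ and $X_i$ are replaced by $-F$ and $-X_i$. The last claim therefore follows from the first by time reversal. All charts below are chosen so that $E$ is a linear subspace.

*Step 1: the lift.* For $u'$ near $u$, solve (1) backward from $y$. Denote the initial state by $\mathcal E(u')$ and the cost by $J(u')$. If $\varepsilon$ is small, $(\gamma(1),u|_{[0,1]})$ is close to $(a,0)$ for some $a\in K$. Since $\mathcal C_a+T_aE=T_aM$, variations supported in $[0,1]$ show that $\mathcal E$ is transverse to $E$ at $u$. Thus $\mathcal E^{-1}(E)$ is a submanifold near $u$. On it,
$$J(u')\ge c_T(\mathcal E(u'),y)\ge J(u)+\eta\cdot(\mathcal E(u')-x)+o(|\mathcal E(u')-x|). \tag{10}$$

Hence $dJ=\eta\,d\mathcal E$ on its tangent space. By transversality, $-\eta$ has an extension $p_0\in T_x^*M$ for which $u$ is a critical point of $\Lambda=J+p_0\cdot\mathcal E$. Solve
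$$\dot p=-F_x(\gamma,u)^*p+dV(\gamma),\qquad p(0)=p_0. \tag{11}$$
Integration by parts gives $d\Lambda(u)v=\int_0^T(u-g^*p)\cdot v\,dt$. So $u=g^*p$, and $(\gamma,p)$ is an extremal.

*Step 2: the second variation.* Suppose that $\gamma$ stays in one chart during $I=[t_0,t_1]$. Let $\dot\xi=F_x\xi+F_uv$ on $I$, with $\xi(t_0)=\xi(t_1)=0$. We claim that
$$\int_Ip\cdot D^2F(\gamma,u)[(\xi,v),(\xi,v)]\,dt\le\int_I\big(|v|^2+D^2V(\gamma)(\xi,\xi)\big)\,dt. \tag{12}$$

Extended by zero, $v$ lies in $\ker d\mathcal E(u)$. Choose a smooth curve $u_s$ in $\mathcal E^{-1}(E)$ through $u$ with velocity $v$. Then $\mathcal E(u_s)-x=O(s^2)$, so (10) gives $\Lambda(u_s)\ge\Lambda(u)+o(s^2)$. Since $u$ is critical, $d^2\Lambda(u)(v,v)\ge0$.

To compute this number, use the control $u+sv$ and denote increments by $\Delta$. We have $\Delta\gamma=0$ after $t_1$, and $\Delta\gamma(t_0)=O(s^2)$. The part of $\Lambda$ coming from $[0,t_0]$ is a smooth function of the state at $t_0$. By (11), its differential is $p(t_0)$. Thus
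$$\Delta\Lambda=p(t_0)\cdot\Delta\gamma(t_0)+\int_I\Delta L\,dt+o(s^2)=\int_I(\Delta L-p\cdot\Delta F-\dot p\cdot\Delta\gamma)\,dt+o(s^2).$$
In the Taylor expansion of $L-p\cdot F$, the terms linear in $(\Delta\gamma,sv)$ cancel against $\dot p\cdot\Delta\gamma$, by (11) and $u=g^*p$. The quadratic terms give (12).

*Step 3: a limiting covector.* Suppose the bound on $p$ fails along a sequence $\varepsilon_n\to0$. Shift time so that $|p_n(0)|>\delta$. Along a subsequence, $\gamma_n(0)\to a\in K$, and the time intervals eventually contain every compact part of a fixed half-line with endpoint $0$.

Since $u_n\to0$ in $L^2$ and $f(a)=0$, we have $\gamma_n\to a$ locally uniformly on that half-line. By (11), a subsequence of $p_n/|p_n(0)|$ converges locally uniformly to a nonzero solution of $\dot q=-A^*q$. From $u_n=g^*p_n$ we get $B^*q\equiv0$. So $q$ annihilates $\mathcal C_a$.

By Lemma 3.2, $q$ is constant, annihilates the image of $DF(a,0)$, and does not vanish on $T_aE$. In particular it annihilates every $X_i(a)$. By Assumption 2.2, after relabeling,
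$$q\cdot[X_1,X_2](a)>0.$$

*Step 4: slow loops.* Put $b=q\cdot D^2F(a,0)$. For compactly supported solutions of $\dot\xi=A\xi+Bv$, define
$$\mathcal Q(\xi,v)=\int\Big(b[(\xi,v),(\xi,v)]-\delta^{-1}\big(|v|^2+Q(\xi,\xi)\big)\Big)dt.$$
We construct such a solution with $\mathcal Q>0$.

Write $\hat X_i=(X_i(a),0)$ and $\sigma_i=(\xi_i(a),v_i(a))$. Since $F(\cdot,0)$ vanishes on $E$, we have $b[\hat X_i,\hat X_j]=0$. Differentiating $X_i=DF(\cdot,0)(\xi_i,v_i)$ along $E$ gives
$$q\cdot[X_1,X_2](a)=b[\hat X_1,\sigma_2]-b[\hat X_2,\sigma_1].$$

Since $\xi_i(a)\in\mathcal C_a$, there is a smooth state-control pair $\omega_i$ of the linear system on $[0,1]$ that goes from $\xi_i(a)$ to $0$. Extend it by zero. Choose $\beta_1,\beta_2\in C_c^\infty(0,1)$ with $\int\beta_1\beta_2'=1$. Put $\alpha_i(t)=\beta_i(t/\ell)$ and
$$(\xi,v)=\sum_{i=1}^2\big(\alpha_i\hat X_i+\dot\alpha_i\sigma_i-\ddot\alpha_i*\omega_i\big).$$
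The operator $(\xi,v)\mapsto\dot\xi-A\xi-Bv$ sends the three terms to
$$\dot\alpha_iX_i,\qquad \ddot\alpha_i\xi_i-\dot\alpha_iX_i,\qquad -\ddot\alpha_i\xi_i.$$
Their sum is zero, so $(\xi,v)$ is a solution.

The three terms have sizes $O(1)$, $O(\ell^{-1})$ and $O(\ell^{-2})$, and are supported in $[0,\ell+1]$. The first has zero control and state in $\ker Q$. Therefore
$$\mathcal Q(\xi,v)=2\sum_{i,j}b[\hat X_i,\sigma_j]\int\beta_i\beta_j'+O(\ell^{-1})=2\,q\cdot[X_1,X_2](a)+O(\ell^{-1}).$$
Fix $\ell$ so large that this is positive.

*Step 5: the contradiction.* Take $d+1$ translates of this solution with disjoint supports in a compact interval $I$ of the half-line. The form $\mathcal Q$ is positive definite on their span.

Feed the controls of this span into the linearization along $(\gamma_n,u_n)$, starting from zero at the left end of $I$. Returning to zero at the right end imposes $d$ linear conditions. Hence some control of unit norm in the span satisfies them, and (12) applies to it. Along a subsequence, these controls and their responses converge uniformly to a nonzero element of the span.

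Divide (12) by $|p_n(0)|>\delta$ and pass to the limit. Since $D^2F(\gamma_n,u_n)\to D^2F(a,0)$ in $L^2(I)$, the limit has $\mathcal Q\le0$. This is a contradiction. $\square$

The second step shows that the requirement of returning to $E$ determines the missing part of the costate.

**Proposition 3.7.** *For compact $K\subset E$ there is $\delta>0$ with the following property. Let $T\ge1/\delta$, and let $(\gamma^1,p^1)$ and $(\gamma^2,p^2)$ be extremals on $[0,T]$ with $\operatorname{dist}(\gamma^i,K)\le\delta$ and $|p^i|\le\delta$ throughout. Suppose that*
$$\gamma^1(0)=\gamma^2(0)=x\in E,\qquad p^1(0)|_{T_xE}=p^2(0)|_{T_xE},\qquad \gamma^1(T),\gamma^2(T)\in E.$$
*Then the extremals coincide. The same holds with the times $0$ and $T$ exchanged.*

**Proof.** We use only controllability of $(\bar A,\bar B)$ and hyperbolicity of $\mathcal H_a$. Both persist under time reversal, so it suffices to prove the first claim. Choose $\kappa>0$ such that the eigenvalues of $\mathcal H_a$, for all $a\in K$, have real parts of modulus greater than $\kappa$.

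Suppose there are distinct extremals $\lambda_n^1,\lambda_n^2$ satisfying the hypotheses with $\delta_n\to0$. Embed $T^*M$ in a Euclidean space and put $D_n(t)=|\lambda_n^1(t)-\lambda_n^2(t)|$. Let $t_n$ maximize $e^{-\kappa t}D_n(t)$ on $[0,T_n]$. Then $D_n(t_n)>0$ and
$$D_n(t_n+s)\le e^{\kappa s}D_n(t_n). \tag{13}$$

The Hamiltonian vector field vanishes at $(a,0)$ for every $a\in E$. So the speeds of both extremals tend to zero uniformly. If $t_n\le1$, then $D_n(t_n)\le D_n(0)+o(1)=o(1)$. If $t_n>1$, then
$$D_n(t_n)\le D_n(t_n-1)+o(1)\le e^{-\kappa}D_n(t_n)+o(1).$$
In either case $D_n(t_n)\to0$. Along a subsequence, both curves $\lambda_n^i(t_n+\cdot)$ therefore converge locally uniformly to the same point $(a,0)$. Their time intervals converge to an interval $I$, which is a line or a half-line.

Choose coordinates near $a$ in which $E$ is a coordinate subspace. In the corresponding canonical coordinates, consider
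$$(\lambda_n^1-\lambda_n^2)(t_n+\cdot)/D_n(t_n).$$
These functions solve linear equations whose coefficients converge locally uniformly to the linearization at $(a,0)$. A subsequence converges to a nonzero solution on $I$ of
$$\dot\xi=A\xi+BB^*q,\qquad \dot q=Q\xi-A^*q.$$
By (13), $|(\xi,q)(s)|\le Ce^{\kappa s}$.

Split $\xi=(y,z)$ and $q=(\eta,\zeta)$ into tangential and normal components. The boundary conditions pass to the limit. At a finite left end of $I$ we have $y=z=\eta=0$. At a finite right end we have $z=0$.

The component $\eta$ is constant. It vanishes, either by the left boundary condition or by decay at $-\infty$. Hence $(z,\zeta)$ solves the linear system with matrix $\mathcal H_a$. The growth bound and the choice of $\kappa$ imply that $(z,\zeta)\to0$ at each infinite end of $I$. So $\zeta\cdot z$ vanishes at both ends of $I$, whereas
$$\frac{d}{ds}(\zeta\cdot z)=\bar Q(z,z)+|\bar B^*\zeta|^2\ge0.$$
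Thus $\bar Qz=0$ and $\bar B^*\zeta=0$ on $I$. Then $\dot\zeta=-\bar A^*\zeta$, and controllability gives $\zeta=0$.

If $I$ has a finite end, $(z,\zeta)$ vanishes there and hence everywhere. If $I=\mathbb R$, it vanishes because it is a bounded solution of a hyperbolic system. Finally, $y$ is constant and vanishes for the same reason as $\eta$. The limit is therefore zero, a contradiction. $\square$

The costate bound also removes the endpoint error in Lemma 3.5.

**Proposition 3.8.** *Let $K\subset E$ be compact. For all large $T$, the cost $c_T$ is finite, attained and Lipschitz on $K\times K$. Moreover, $Tc_T\to\frac12d_E^2$ uniformly on $K\times K$.*

**Proof.** Take $R$ greater than the $d_E$-diameter of $K$, and put $\hat c_T=\min\{c_T,R^2/(2T)\}$. By Lemma 3.4, trajectories from $K^1$ with cost at most $R^2/(2T)$ stay within distance $o(1)$ of $K^{R+2}$, uniformly as $T\to\infty$. For large $T$, compactness of trajectories shows that $\hat c_T$ is lower semicontinuous on $K^1\times K^1$. It also shows that $c_T$ is attained there whenever $c_T<R^2/(2T)$.

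Consider a subgradient of $\hat c_T$ in either variable, at an interior point of $K^1\times K^1$. If $c_T<R^2/(2T)$ at that point, it is also a subgradient of $c_T$. Proposition 3.6 then bounds its norm by a uniform $o(1)$. Otherwise $\hat c_T$ has a maximum at that point, and the subgradient is zero.

Cover $K$ by finitely many coordinate balls with closures in the interior of $K^1$. By Theorem 3.1(2), $\hat c_T$ is Lipschitz in each variable on these balls, with constant $o(1)$. For $x,y\in K$ and the point $y'$ of Lemma 3.5, we obtain
$$\hat c_T(x,y)\le\hat c_T(x,y')+o(1/T)\le\frac{d_E(x,y)^2}{2T}+o(1/T).$$
The right side is less than $R^2/(2T)$ for large $T$. Hence $\hat c_T=c_T$ on $K\times K$. This proves the first assertion and the upper bound. The lower bound follows from Lemma 3.4 and continuity of $d_E$. $\square$

We can now prove the main result.

**Theorem 3.9.** *Under Assumptions 2.1 and 2.2, let $K\subset E$ be compact. There is $T_0$ such that the following holds for every $T\ge T_0$ and all probability measures $\mu,\nu$ on $K$ with $\mu$ absolutely continuous on $E$.*

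1. *The optimal plan for $c_T$ is unique and is induced by a map $S_T$. Thus $S_T$ is the unique solution of (3), up to $\mu$-null sets. If $\nu$ is also absolutely continuous, $S_T$ is invertible almost everywhere.*

2. *For $\mu$-almost every $x$, the optimal trajectory from $x$ to $S_T(x)$ is unique. It lifts to an extremal with*
$$\gamma(0)=x,\qquad p(0)|_{T_xE}=-d\phi(x),\qquad \gamma(T)\in E, \tag{14}$$
*where $\phi$ is a Lipschitz function on a neighborhood of $K$ in $E$. Two of these trajectories that meet coincide from then on, together with their controls. The optimal control is therefore a time-dependent state feedback.*

3. *Let $S_\infty$ be the unique optimal map from $\mu$ to $\nu$ for the cost $d_E^2$. Then*
$$\lim_{T\to\infty}\int_Ed_E(S_T(x),S_\infty(x))^2\,d\mu(x)=0.$$

**Proof.** Take $R$ greater than the $d_E$-diameter of $K$. For the compact set $K^{R+1}$, choose $\delta$ from Proposition 3.7 and then $\varepsilon\le\delta$ from Proposition 3.6.

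Proposition 3.8 and Lemma 3.4 give $T_0\ge1/\varepsilon$ with two properties for $T\ge T_0$. First, $c_T$ is Lipschitz and attained on $K^1\times K^1$. Second, every optimal trajectory between points of $K$ has cost at most $\varepsilon$ and stays within $\varepsilon$ of $K^{R+1}$. This choice does not involve the measures.

Take potentials from Theorem 3.1(1), and replace the first by
$$\phi(x)=\min_{y\in K}\big(c_T(x,y)-\psi(y)\big),\qquad x\in K^1.$$
This function is Lipschitz. Every optimal plan is concentrated on the compact set
$$\Sigma=\{(x,y)\in K\times K:\ \phi(x)+\psi(y)=c_T(x,y)\}.$$

By Rademacher's theorem, $\phi$ is differentiable at $\mu$-almost every $x$. Fix such an $x$. If $(x,y)\in\Sigma$, then $d\phi(x)$ is a subgradient of $c_T(\cdot,y)$ at $x$. By Proposition 3.6, every optimal trajectory from $x$ to $y$ lifts to an extremal satisfying (14) and $|p|\le\delta$. By Proposition 3.7, all these extremals coincide, whatever the choice of $y$.

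Thus both $y=:S_T(x)$ and the trajectory are unique. Since $\Sigma$ is compact, $S_T$ is continuous on the set of differentiability points in $K$, and hence Borel. Every optimal plan equals $(\mathrm{id},S_T)_\#\mu$. If $\nu$ is absolutely continuous, the same argument at time $T$ gives an inverse map. This proves part 1.

Suppose the trajectories from two such points $x_1,x_2$ to $y_1,y_2$ meet at time $t$. Exchange their parts after $t$. The new trajectories cost at least $\phi(x_1)+\psi(y_2)$ and $\phi(x_2)+\psi(y_1)$, respectively. Their total cost is unchanged, so both bounds are equalities. The uniqueness just proved shows that the exchanged parts, with their controls, were the same. This proves part 2.

The reduced system satisfies our assumptions with $M=E$, $f=0$ and $V=0$. Its cost is $d_E^2/(2T)$. Part 1 therefore gives a unique optimal plan for $d_E^2$, induced by a map $S_\infty$. This special case is the theorem of [2].

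By Proposition 3.8, every weak limit of $(\mathrm{id},S_T)_\#\mu$ is optimal for $d_E^2$. So these plans converge to $(\mathrm{id},S_\infty)_\#\mu$. For a fixed source measure, weak convergence of graph plans to a graph plan implies convergence of the maps in measure, by Lusin's theorem (see the proof of [23, Corollary 5.23]). Since $K$ is bounded, part 3 follows. $\square$

The proof also shows that the optimal controls tend to zero, and the trajectories approach $E$, uniformly as $T\to\infty$. Consequently the theorem remains true, with a larger $T_0$, under input and state constraints whose admissible sets contain neighborhoods of $0$ and of $E$. Such constraints can only increase the cost, and the unconstrained solution eventually satisfies them.

## 4. Examples

We give two applications, and then test the hypotheses.

**Robot arms.** For joint angles $q\in\mathbb T^k$, consider an arm with gravity compensated,
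$$\mathsf M(q)\ddot q+\mathsf C(q,\dot q)\dot q+\mathsf D(q)\dot q=u,\qquad V=\tfrac12\dot q^*\mathsf S(q)\dot q.$$
Here $\mathsf M>0$ is the inertia, and $\mathsf C$ is linear in $\dot q$. The matrices $\mathsf D,\mathsf S\ge0$ are symmetric, and one of them is positive definite.

Both assumptions hold on $E=\{\dot q=0\}$. In (6), the constraint forces the velocity to be $e$ and the input to be $\mathsf De$. So $d_E$ is the distance of the Riemannian metric $\mathsf D^2+\mathsf S$. Since $E$ is compact, a single $T_0$ works for all absolutely continuous $\mu$ and all $\nu$. The limiting assignment does not depend on the inertia.

**Wheeled vehicles.** For the unicycle (4), we have $P=0$ and
$$X_1=\cos\theta\,\partial_{q_1}+\sin\theta\,\partial_{q_2},\qquad X_2=\partial_\theta.$$
These fields define the standard complete contact structure on the group of planar motions. Theorem 3.9 therefore applies to distributions of parked vehicles.

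To show that maps can fail to exist, we use the following lemma. Its last step is the contact argument familiar from the Alexandrov–Bakelman–Pucci estimate.

**Lemma 4.1.** *Let $h:\mathbb R^k\to\mathbb R$ be continuous. Suppose that, for some $\lambda$, the function $h(e)-\lambda\cdot e$ tends to $+\infty$ at infinity and has a disconnected set $Z$ of minimizers. Then there are compactly supported absolutely continuous probability measures for which the Monge problem with cost $h(y-x)$ has no solution.*

**Proof.** Subtracting an affine function from $h$ changes the cost of all plans equally. We may thus assume that $h\ge0$ and $Z=h^{-1}(0)$. Put
$$\psi(y)=\min_x\big(h(y-x)+\tfrac12|x|^2\big).$$
This function is continuous and nonnegative, and its zero set is $Z$. If $x'$ attains the minimum for $y$, then
$$\psi(y+e)\le\psi(y)+x'\cdot e+\tfrac12|e|^2\quad\text{for all }e. \tag{15}$$

Cover $Z$ by bounded open sets $U_1,U_2$ with disjoint closures, each meeting $Z$. Let $G$ be a small ball about $0$. For $x\in G$, choose in a Borel way a minimizer $y_i(x)$ of $\psi(y)-x\cdot y$ over $\overline{U_i}$. If $G$ is small enough, these minimizers are at distance greater than $\operatorname{diam}G$ from $\partial U_i$. Comparing their minimality with (15) shows that $x'=x$ is the only minimizer in the definition of $\psi(y_i(x))$.

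Let $\mu$ be uniform on $G$, and let $\nu$ be the second marginal of
$$\tfrac12(\mathrm{id},y_1)_\#\mu+\tfrac12(\mathrm{id},y_2)_\#\mu.$$
This plan attains equality in $h(y-x)\ge\psi(y)-\frac12|x|^2$, so it is optimal. For $\nu$-almost every $y$, equality determines $x$, so it is the only optimal plan. It is not induced by a map. By Theorem 3.1(1), the Monge infimum is not attained.

It remains to check that $\nu$ is absolutely continuous. Let $y=y_i(x)$, $y'=y_i(x')$ and $e=x-x'$. Minimality gives $\psi(y'+e)\ge\psi(y)+x\cdot(y'+e-y)$. Two applications of (15) give
$$\psi(y'+e)\le\psi(y)+x\cdot(y'-y)+\tfrac12|y'-y|^2+x'\cdot e+\tfrac12|e|^2.$$
Hence $|x-x'|\le|y-y'|$. The preimage of a null set under $y_i$ is therefore null. $\square$

**The horizon must be long.** Consider minimum energy control of a point mass with saturating friction,
$$\dot q=v,\qquad \dot v=-\tanh v+u,\qquad V=0.$$
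Both assumptions hold on $E=\{v=0\}$, with $X_1=\partial_q$.

**Proposition 4.2.** *For this system and every $T>676$, there are absolutely continuous equilibrium measures for which (3) has no solution.*

**Proof.** The cross term $\dot v\tanh v$ integrates to zero. So $c_T(x,y)=h(y-x)$, where
$$h(e)=\min\Big\{\tfrac12\int_0^T(\dot v^2+\tanh^2v)\,dt:\ v\in H_0^1(0,T),\ \int_0^Tv\,dt=e\Big\}.$$
This function is lower semicontinuous by weak compactness. It is upper semicontinuous because we can add a small multiple of a fixed function to a minimizer. Moreover, $h(0)=0$ and
$$6e^2/T^3\le h(e)\le6e^2/T^3+T/2.$$

We claim that $h(\sqrt T)\ge\frac14$. If $|v|$ reaches $1$, the cost is at least $\int|\dot v\tanh v|\ge2\log\cosh1>\frac14$. Otherwise $|\tanh v|\ge|v|\tanh1$, and the Cauchy–Schwarz inequality bounds the cost below by $\frac12\tanh^21>\frac14$.

If $h$ were convex, we would have
$$h(\sqrt T)\le T^{-3/2}h(T^2)\le\frac{13}{2\sqrt T}<\frac14.$$
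Thus $h$ is superlinear and not convex. Take a supporting line of its convex envelope at a point where the envelope is below $h$. This line touches the graph of $h$ on both sides of that point, but not at it. Lemma 4.1 applies. $\square$

By Theorem 3.9, the same measures have a unique optimal map at all sufficiently long horizons.

**Detectability is needed.** On $\mathbb R^3\times\mathbb R^3$, consider
$$\dot q=v,\qquad \dot v=\Gamma(v)+u,\qquad \Gamma(v)=(v_2v_3,\ v_1v_3,\ v_1v_2),\qquad V=0.$$
Its linearization on $E=\{v=0\}$ is the double integrator. That system is controllable and is covered by [10], but it violates Assumption 2.1(2).

**Proposition 4.3.** *For this system there is a single pair of absolutely continuous equilibrium measures for which (3) has no solution at any $T>0$.*

**Proof.** Since $\Gamma$ is a gradient, $\dot v\cdot\Gamma(v)$ integrates to zero. Rescaling time gives $c_T(x,y)=T^{-3}h(y-x)$, where
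$$h(e)=\min\Big\{\tfrac12\int_0^1(|\dot v|^2+|\Gamma(v)|^2)\,dt:\ v\in H_0^1,\ \int_0^1v\,dt=e\Big\}.$$
As before, $h$ is continuous, and $h(e)\ge6|e|^2$.

Take $\lambda=N(1,1,0)$. The minimizers of $h(e)-\lambda\cdot e$ form the set $Z$ of vectors $N\int v$, where $v$ minimizes
$$I_N(v)=\int_0^1\Big(\tfrac12|\dot v|^2+\tfrac12N^2|\Gamma(v)|^2-v_1-v_2\Big)dt$$
over $H_0^1$. The set $Z$ is invariant under exchanging the first two coordinates. We show that it avoids the plane $e_1=e_2$ for large $N$. It is then disconnected, and Lemma 4.1 applies.

The function $v=(t(1-t)/2,0,0)$ gives $\min I_N\le-\frac1{24}$. Suppose minimizers with $\int v_1=\int v_2$ exist along a sequence $N\to\infty$. They are bounded in $H_0^1$, and $N^2\int v_1^2v_2^2$ is bounded. A weak limit has $v_1v_2=0$, and hence $\dot v_1\dot v_2=0$ almost everywhere. Its sum $s=v_1+v_2$ therefore satisfies
$$\int_0^1\big(\tfrac12\dot s^2-s\big)\,dt\le-\tfrac1{24}.$$
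This forces $s=t(1-t)/2$. The disjoint open sets $\{v_1\ne0\}$ and $\{v_2\ne0\}$ then cover $(0,1)$, so one is empty. This contradicts $\int v_1=\int v_2$. $\square$

Adding any linear friction $-\kappa v$, with $\kappa>0$, brings this system under Theorem 3.9.

**Step two cannot be replaced by step three.** Consider the following variant of a system from [3]:
$$\dot q_1=u_1,\qquad \dot q_2=q_1^2u_2+z^2,\qquad \dot z=-z+u_3,\qquad V=0.$$
Assumption 2.1 holds on $E=\{z=0\}$. The reduced fields are $X_1=\partial_{q_1}$, $X_2=q_1^2\partial_{q_2}$ and $X_3=0$. Their brackets of length at most three span $TE$, and $d_E$ is complete.

**Proposition 4.4.** *For this system and every $T>0$, each neighborhood of the origin in $E$ supports absolutely continuous measures with infinitely many optimal plans, some of which are not induced by maps.*

**Proof.** For $z\in H_0^1(0,T)$ we have $\int u_3^2=\int(\dot z^2+z^2)$. By the sharp Poincaré inequality, the least cost of achieving $\int z^2=s\ge0$ is $\kappa s$, where $\kappa=\frac12(1+\pi^2/T^2)$. Hence
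$$c_T(x,y)=\kappa(y_2-x_2)+\min_{r\le y_2-x_2}\Phi(x_1,y_1,r),$$
where
$$\Phi(x_1,y_1,r)=\frac{d_E((x_1,0),(y_1,r))^2}{2T}-\kappa r.$$

A reduced trajectory of length $\ell$ from the origin has $|q_1|\le\ell$ and $|q_2|\le\ell^3$. So $\Phi(0,0,r)\ge r^{2/3}/(2T)-\kappa r$ for $r>0$, while $\Phi(0,0,0)=0$. For small $r_0>0$, continuity gives an arbitrarily small $\epsilon>0$ such that
$$\Phi(x_1,y_1,r)>\Phi(x_1,y_1,0)\quad\text{for } |x_1|,|y_1|\le\epsilon,\ \ r\in[r_0,3r_0].$$

Let $\mu$ be uniform on $[-\epsilon,\epsilon]\times[0,r_0]$ and $\nu$ uniform on $[-\epsilon,\epsilon]\times[2r_0,3r_0]$. Between their supports, the minimum may be taken over $r\le r_0$. Thus
$$c_T(x,y)=\kappa(y_2-x_2)+\tilde c(x_1,y_1).$$
The product of an optimal plan for $\tilde c$ with any coupling of the second coordinates is optimal. The independent coupling gives a plan that is not induced by a map. $\square$

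If $q_1^2u_2$ is replaced by $q_1u_2$, Assumption 2.2 holds and Theorem 3.9 applies.

## 5. Conclusion

For nonlinear control-affine systems satisfying Assumptions 2.1 and 2.2, the Monge problem over equilibrium measures is uniquely solvable at every sufficiently long horizon. Its solutions converge to that of a transport problem on the equilibrium manifold. The examples show that the linear result of [10] does not extend without restrictions of this kind. Our threshold $T_0$ comes from compactness arguments and is not explicit. Estimating it, and treating running costs that are not quadratic in the control, remain open.

## References

[1] A. Agrachev, D. Barilari and U. Boscain. *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2020.

[2] A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. *Trans. Amer. Math. Soc.*, 361:6019–6047, 2009.

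[3] A. Agrachev and P. Lee. Continuity of optimal control costs and its application to weak KAM theory. *Calc. Var. Partial Differential Equations*, 39:213–232, 2010.

[4] P. Bernard and B. Buffoni. Optimal mass transportation and Mather theory. *J. Eur. Math. Soc.*, 9:85–121, 2007.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.

[6] Y. Chen, T. T. Georgiou and M. Pavon. Optimal transport over a linear dynamical system. *IEEE Trans. Automat. Control*, 62:2137–2152, 2017.

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[8] J.-M. Coron and E. Trélat. Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.*, 43:549–569, 2004.

[9] K. Elamvazhuthi. Benamou–Brenier formulation of optimal transport for nonlinear control systems on $\mathbb R^d$. arXiv:2407.16088.

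[10] K. Elamvazhuthi and M. Jacobs. Optimal transport of linear systems over equilibrium measures. arXiv:2312.10197.

[11] K. Elamvazhuthi, S. Liu, W. Li and S. Osher. Dynamical optimal transport of nonlinear control-affine systems. *J. Comput. Dyn.*, 2023.

[12] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, M. Schaller and K. Worthmann. Manifold turnpikes, trims and symmetries. arXiv:2104.03039.

[13] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31:53–98, 1979.

[14] A. Figalli and L. Rifford. Mass transportation on sub-Riemannian manifolds. *Geom. Funct. Anal.*, 20:124–159, 2010.

[15] W. Gangbo and R. J. McCann. Shape recognition via Wasserstein distance. *Quart. Appl. Math.*, 58:705–737, 2000.

[16] A. Hindawi, J.-B. Pomet and L. Rifford. Mass transportation with LQ cost functions. *Acta Appl. Math.*, 113:215–229, 2011.

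[17] R. J. McCann. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.*, 11:589–608, 2001.

[18] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.*, 43:1–13, 2007.

[19] L. Rizzi and A. J. A. Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. arXiv:2605.23608.

[20] D. A. Sivak and G. E. Crooks. Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.*, 108:190602, 2012.

[21] E. Trélat. Linear turnpike theorem. arXiv:2010.13605.

[22] E. Trélat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations*, 258:81–114, 2015.

[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[24] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
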